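# Bounding Counterfactual Distributions under Interference with the Lovász Number

Claude

*Autonomous unpublished manuscript*

## Abstract

A network trial treats each unit independently with probability $p$, but the decision at stake is often whether to treat everyone. Shankar, Sinha and Fiterau estimate the outcome distribution under such a rollout. They assume that each unit's distribution function is a sum of terms, each depending on the treatments in one small set of neighbours, called a motif. We ask how far apart this assumption allows the rollout and the trial to be.

The rollout can multiply the probability of an outcome event by at most a factor $\Lambda$ that depends only on $p$ and the motifs. If $p\le 1/2$ and all units share this factor, the two distributions obey no other constraint. We show that $\Lambda$ is controlled, however many neighbours there are, by the Lovász number $\vartheta$ of the complement of the graph of interacting pairs. For pairwise motifs and $p=1/2$, we prove $\vartheta+1\le\Lambda\le\frac\pi2\vartheta+4$, and both slopes are optimal. For fixed $p$ and motif size $\beta\ge2$, the largest possible $\Lambda$ grows as $\vartheta^{\lfloor\beta/2\rfloor}$, and we determine its leading constant.

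Under locally dependent noise, these results give confidence bands without importance weights. For $p\le1/2$, the limiting bands cannot be improved on certain clique networks with degree $\sqrt n\ll d\ll n/\log n$.

**Keywords:** Interference, Partial Identification, Tail Risk, Lovász Number

**Data and Code Availability** This work is theoretical and uses neither data nor code.

**Institutional Review Board (IRB)** No human subjects are involved.

## 1. Introduction

A randomized trial is meant to reveal what a treatment will do before it is given to everyone. When patients share wards, staff or infections, a treated patient among untreated neighbours need not resemble a patient in a fully treated population. An adverse event can then be rare in the trial and common after rollout.

Shankar et al. (2024) estimate the rollout distribution with a weighting method, RUMI, which assumes that outcome distribution functions are additive over neighbours or motifs. Their variance bound has order $d^3/n$ for degree $d$, and they report poor tail estimates at high degree.

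Their assumption contains information that the weights do not use: the sum must be a probability distribution for every assignment. This suggests a question. *How much more likely can an event be after rollout than in the trial?* Consider three mechanisms with $p=1/2$, where $\bar z$ is the treated fraction of $d$ neighbours.

(A) **Average Dose:** The outcome is $\bar z$. The event $Y=1$ has probability $2^{-d}$ in the trial and $1$ after rollout. Additivity of the mean therefore gives no useful bound.

(B) **One Influential Contact:** The unit responds to one unobserved neighbour. Its distribution is additive, and no event can become more than twice as likely.

(C) **Pairwise Agreement:** An adverse event has probability $(2\bar z-1)^2$. Only pairs interact, so (B) suggests a factor of four. Yet the rate is $1/d$ in the trial and $1$ after rollout.

**Contributions.** We identify the exact amplification factor and the quantile and conditional value-at-risk (CVaR) bounds that it implies (Theorem 1). Our main results relate this factor to the Lovász number. For fixed $p$, they determine it up to a constant for every family of motifs of size at most three. For every fixed motif size, they give its exact worst-case asymptotics (Theorems 2 and 3). We then give confidence bands under local noise (Theorem 4). For $p\le1/2$, we exhibit networks on which even the full trial data cannot sharpen the limiting bands (Theorem 5).

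## 2. Preliminaries

### 2.1. Notation

Unit $i\in\{1,\dots,n\}$ has neighbourhood $\mathcal N_i\ni i$ and potential outcome $Y_i(z)$, with law $K_i(z)$. The vector $Z$ has independent Bernoulli($p$) entries, where $0<p<1$. The *trial law* and *rollout law* are
$$P^p=\frac1n\sum_i\mathbb E K_i(Z),\qquad P^1=\frac1n\sum_iK_i(\mathbf 1),$$
with distribution functions $F^p$ and $F^1$. An inequality between measures holds on all Borel sets. We write $Q_\alpha$ for the lower $\alpha$-quantile and $\mathrm{CVaR}_\alpha=\alpha^{-1}\int_0^\alpha Q_s\,ds$.

A *motif family* $\Delta$ on a nonempty finite set $V$ is a collection of subsets that contains all singletons and is closed under taking subsets. Its *order* is the size of its largest member. A function on $\{0,1\}^V$ is *$\Delta$-additive* if it has the form $\sum_{S\in\Delta}f_S(z_S)$.

The *motif graph* has the two-element members of $\Delta$ as edges. Let $\vartheta(\Delta)$ be the least $T$ for which some positive semidefinite matrix has $T-1$ on the diagonal and $-1$ on every edge. This is the Lovász number of the complement of the motif graph. It is the value of a semidefinite program, and lies between the clique number $\omega$ and the chromatic number $\chi$ of the motif graph (Lovász, 1979; Karger et al., 1998).

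With $\varphi,\Phi$ the standard normal density and distribution function, put
$$t_p=\Phi^{-1}(p),\qquad I(p)=\varphi(t_p),\qquad \kappa_p=\frac{(1-p)^2}{I(p)^2}.$$
Thus $\kappa_{1/2}=\pi/2$. We set $I(0)=I(1)=0$.

### 2.2. Related Work

Cortez-Rodriguez et al. (2023) estimate average effects under low-order interference. Additive distribution functions are used by Chaudhari et al. (2024) for slate recommendations and by Shankar et al. (2024) for networks. Jin et al. (2026) and Wang et al. (2026) study quantile effects between exposure states. These works concern point-identified targets, whereas Manski (2013) studies partial identification under interference.

Quantile bounds from a bounded density ratio are classical in contamination models (Horowitz and Manski, 1995). Related bounds appear in sensitivity analysis (Asiaee et al., 2026; Schröder et al., 2026), where the analyst chooses the ratio. Here the outcome model and the design determine it.

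The closest mathematical work studies the largest probability that $d$ bits are all one when they are $\beta$-wise independent (Boros and Prékopa, 1989; Benjamini et al., 2012; Peled et al., 2011; Berend et al., 2024). This probability is $1/\Lambda$ when *every* set of size at most $\beta$ is a motif. For fixed $p$ and $\beta$, it has order $d^{-\lfloor\beta/2\rfloor}$. For a general family, those results yield an upper bound $O(\chi^{\lfloor\beta/2\rfloor})$ through colouring and a lower bound $\Omega(\omega)$ through cliques. We replace both $\chi$ and $\omega$ by $\vartheta$. We borrow linear programming duality and the use of the classical moment problem from this literature.

Gaussian rounding comes from Goemans and Williamson (1995) and Karger et al. (1998). At $p=1/2$, Theorem 2 is a close relative of the comparisons between cuts and vector colourings in Šámal (2015) and Balla et al. (2024). Our extremal families adapt the idea of discretizing and sampling a geometric graph (Feige and Schechtman, 2002).

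## 3. Trimming Bounds

### 3.1. Assumptions

**Motif Additive Density (A1).** For every $i$ and $t$, the function $z\mapsto\Pr(Y_i(z)\le t)$ is $\Delta_i$-additive, for a motif family $\Delta_i$ on $\mathcal N_i$.

This is the model of Shankar et al. (2024), with any prescribed list of motifs allowed. Order one gives their additive density model.

**Randomization (A2).** The vector $Z$ is independent of the potential outcomes, and we observe $Y_i=Y_i(Z)$.

**Local Noise (A3).** We have $Y_i(z)=g_i(z_{\mathcal N_i},U_{\mathcal N_i})$, where $U_1,\dots,U_n$ are independent of each other and of $Z$. Each unit belongs to at most $D$ neighbourhoods.

Only Theorems 4 and 5 use A3.

### 3.2. Method

At order one, mechanism (B) accounts for every distribution in the model.

**Proposition 1** *If A1 holds for unit $i$ with order one, then $K_i(z)=\sum_{j\in\mathcal N_i}w_jP_{j,z_j}$ for a probability vector $w$ and probability laws $P_{j,0},P_{j,1}$.*

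Example (C) shows that a higher-order model need not be such a mixture over its motifs. We therefore define the *amplification factor*
$$\Lambda_p(\Delta)=\max\{f(\mathbf 1):\ f\ge0\text{ is }\Delta\text{-additive},\ \mathbb Ef(Z)=1\}.$$

**Theorem 1** *Assume A1–2 and let $\Lambda=\max_i\Lambda_p(\Delta_i)$.*

*(a) We have $P^1\le\Lambda P^p$. Consequently, for $0<\alpha<1$,*
$$Q_{\alpha/\Lambda}(P^p)\le Q_\alpha(P^1)\le Q_{1-(1-\alpha)/\Lambda}(P^p),\qquad \mathrm{CVaR}_\alpha(P^1)\ge\mathrm{CVaR}_{\alpha/\Lambda}(P^p).$$

*(b) Suppose that $p\le1/2$ and $\Lambda_p(\Delta_i)=\Lambda$ for all $i$. Then every pair of laws $(P,G)$ with $G\le\Lambda P$ equals $(P^p,P^1)$ for some population satisfying A1. All the bounds in (a) are attained.*

The two extreme rollouts consist of the lowest and the highest $1/\Lambda$ fraction of trial outcomes. At order one, $\Lambda=1/p$. In a balanced trial with additive densities, the rollout median thus lies between the trial's quartiles on every network.

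**Remark 1** Replacing $p$ by $1-p$ in (a) bounds the all-control law. This gives valid bounds on quantile treatment effects, which we do not claim are sharp.

### 3.3. Interaction Effects

The definition of $\Lambda_p$ has exponentially many constraints. For pairs, a semidefinite program approximates it.

**Theorem 2** *Let $0<p<1$ and $\vartheta=\vartheta(\Delta)$. Every motif family satisfies*
$$\Lambda_p(\Delta)\ge1+\frac{1-p}{p}\,\vartheta.$$
*Every family of order at most two also satisfies*
$$\Lambda_p(\Delta)\le\kappa_p(\vartheta+2t_p^2)+\frac2p.$$
*Over families of order two, neither coefficient of $\vartheta$ can be improved, even by changing the additive constant.*

The same number controls every higher order, although it depends only on which pairs lie in a common motif.

**Theorem 3** *Fix $0<p<1$ and an integer $\beta\ge2$, and let $k=\lfloor\beta/2\rfloor$. As $T\to\infty$,*
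$$\sup\{\Lambda_p(\Delta):\ \operatorname{order}(\Delta)\le\beta,\ \vartheta(\Delta)\le T\}=(1+o(1))\,\frac{(\kappa_pT)^k}{k!\,p^{\,\beta-2k}}.$$
*The supremum ranges over families on any finite number of neighbours.*

Together, the two theorems give $\Lambda_p(\Delta)=\Theta_p(\vartheta(\Delta))$ for all families of order at most three. This equivalence fails at order four. The family of all pairs and the family of all quadruples on $d$ points both have $\vartheta=d$, but their factors have orders $d$ and $d^2$ (Peled et al., 2011).

### 3.4. Inference and Risk Metrics

Let $\hat F$ be the unweighted empirical distribution function of $Y_1,\dots,Y_n$.

**Theorem 4** *Assume A1–3. Let $\Lambda\ge\max_i\Lambda_p(\Delta_i)$, $0<\delta<1$, and $\epsilon=\sqrt{D\log(2n/\delta)/(2n)}+1/n$. With probability at least $1-\delta$, for all $t$,*
$$1-\Lambda\big(1-\hat F(t)+\epsilon\big)\le F^1(t)\le\Lambda\big(\hat F(t)+\epsilon\big).$$

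Inverting and integrating this band gives simultaneous bounds on quantiles and CVaR. The CVaR bounds also need a lower bound on the outcome to be finite from below.

The band ignores who was treated. On some dense networks, this loses nothing in the limit. Fix a family $\Delta$ on $s$ points. Form $n/d$ disjoint cliques of size $d=ms$, and split each into $m$ blocks, each carrying a copy of $\Delta$. Let $\Delta_i$ be the union of the copies in the clique of $i$.

**Theorem 5** *On this network, $\Lambda_p(\Delta_i)=\Lambda_p(\Delta)=:\Lambda$. Let $p\le1/2$ and fix a law $P$. There is a population satisfying A1–3, with no treatment effects and trial law $P$, that has the following property.*

*Let $\mathcal C(Z,Y)$ be any confidence set for $P^1$ with coverage at least $1-\delta$ throughout A1–3 on this network. Then every law $G\le\Lambda P$ satisfies*
$$\Pr\big(G\in\mathcal C(Z,Y)\big)\ge1-\delta-\sqrt{\frac{ns\Lambda}{2d^2}}.$$

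For fixed $p$ and $\Delta$, and $\sqrt n\ll d\ll n/\log n$, the sampling error in Theorem 4 vanishes. Yet no valid procedure has nontrivial limiting power against any law that Theorem 1 permits.

**Remark 2** The threshold $\sqrt n$ is the right one for this network. The RUMI weight restricted to $\Delta_i$ is $\sum_{S\in\Delta_i}\prod_{j\in S}(Z_j-p)/p$. By orthogonality, it gives an unbiased estimate of $F^1(t)$ and has second moment $O(d)$. The cliques are independent, so the estimate has variance $O(d^2/n)$.

## 4. Examples

We give analytic examples in place of simulations, with $p=1/2$ and $d$ neighbours.

| Interacting pairs | $\vartheta$ | $\Lambda$ |
|---|---|---|
| None | $1$ | $2$ |
| A bipartite graph with an edge | $2$ | $4$ |
| A random graph $G(d,1/2)$, with high probability | $\Theta(\sqrt d)$ | $\Theta(\sqrt d)$ |
| All pairs, $d$ odd | $d$ | $d+1$ |

For the first two rows, $2z_j$ and $4z_jz_l$ give the lower bounds. Giving each colour class one fair coin gives the upper bounds through Lemma 1(i).

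For the last row, Theorem 2 gives the lower bound. The known optimal law in Lemma 1(i) puts mass $1/(d+1)$ on $\mathbf 1$ and spreads the rest uniformly over vectors with $(d-1)/2$ ones.

The third row combines Theorem 2 with the estimate $\vartheta=\Theta(\sqrt d)$ of Juhász (1982). Cliques and colourings would only place $\Lambda$ between orders $\log d$ and $d/\log d$. A balanced complete bipartite graph has about as many edges as this random graph, so the number of interactions does not determine the risk.

## 5. Conclusion

Additive densities limit how far a rollout can depart from a trial. For fixed $p$ and interactions of order at most three, the limit is the Lovász number up to a constant. At higher fixed orders, the Lovász number determines the worst case asymptotically.

**Limitations and Ethical Implications** The bounds depend on A1, which ordinary linear outcomes such as (A) violate. A clinical safety claim would need separate support for that assumption and for the list of motifs. The bands generally do not shrink to a point. Theorem 5 uses noise shared within cliques and does not assert optimality on every network. Theorem 3 holds with $p$ and $\beta$ fixed.

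## Appendix A. Useful Lemmas

Call a law $\mu$ on $\{0,1\}^V$ *$\Delta$-independent* if its marginal on every motif is product Bernoulli($p$).

**Lemma 1** *(i) We have $1/\Lambda_p(\Delta)=\max\mu(\{\mathbf 1\})$, where the maximum is over $\Delta$-independent laws.*

*(ii) If $p\le1/2$ and $f\ge0$ is $\Delta$-additive, then $f(z)\le\Lambda_p(\Delta)\,\mathbb Ef(Z)$ for all $z$.*

**Proof** (i) A nonnegative measure $\mu$ is $\Delta$-independent exactly when $\int f\,d\mu=\mathbb Ef(Z)$ for all $\Delta$-additive $f$. The dual linear program minimizes $\mathbb Ef(Z)$ over $\Delta$-additive $f\ge0$ with $f(\mathbf 1)\ge1$. Its value is $1/\Lambda_p(\Delta)$.

(ii) Fix $z$ and define independent random maps $R_j$ on $\{0,1\}$. If $z_j=1$, let $R_j$ be the identity. Otherwise let $R_j(1)=0$ and $R_j(0)\sim\text{Bernoulli}(p/(1-p))$. Then $R(\mathbf 1)=z$, and $R(Z)$ has the law of $Z$. Apply the definition of $\Lambda_p$ to $x\mapsto\mathbb Ef(R(x))$, which is nonnegative and $\Delta$-additive. ∎

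Let $\zeta$ be standard normal. For $w\ge0$, define the monic Hermite polynomials $H_j(u;w)=\mathbb E(u+\mathrm i\sqrt w\,\zeta)^j$. Their exponential generating function is $e^{xu-wx^2/2}$, which gives
$$\mathbb EH_j(u+\sqrt{w-W}\,\zeta;w)=H_j(u;W),\qquad 0\le W\le w.\tag{1}$$
For $w>0$, they are orthogonal under $N(0,w)$, with squared norms $j!\,w^j$. We also use Gauss quadrature: the $N(0,w)$ mean of a polynomial of degree below $2k$ is a convex combination of its values at the zeros of $H_k(\cdot;w)$.

Fix $\beta\ge2$ and $0<\rho\le\beta^{-2}$. Let $X_1,\dots,X_\beta$ be jointly Gaussian vectors, each standard in $\mathbb R^N$, with all cross-covariances equal to $-\rho\,\mathrm{Id}$. For a Borel set $A$ of Gaussian measure $a$, define
$$u=\frac{a-p}{\sqrt\rho},\qquad W=\big|\mathbb E[X_1\mathbb I_A(X_1)]\big|^2,\qquad \tau_j(A)=\rho^{-j/2}\,\mathbb E\prod_{l\le j}\big(\mathbb I_A(X_l)-p\big).$$

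**Lemma 2** *We have $W\le I(a)^2$, with equality for half-spaces. For $0\le j\le\beta$,*
$$|\tau_j(A)-H_j(u;W)|\le C_\beta\sqrt\rho\,(1+|u|)^j,$$
*where $C_\beta$ depends only on $\beta$.*

**Proof** For a unit vector $v$, the quantity $\mathbb E[\langle v,X_1\rangle\mathbb I_A(X_1)]$ is maximized among sets of measure $a$ by a half-space with normal $v$. The maximum is $I(a)$, which proves the first claim.

Put $\sigma=\sqrt{\beta\rho}$, and represent $X_l=\sigma\xi_l+\sqrt{1-\sigma^2}\,\xi_l'$. Here the $\xi_l$ are standard Gaussian vectors with cross-covariances $-\mathrm{Id}/\beta$. The $\xi_l'$ are standard Gaussian vectors independent of each other and of the $\xi_l$.

Let $h=\mathbb I_A-a$. Let $\mathcal U_\sigma$ be the Gaussian noise operator, which multiplies the Hermite component of degree $m$ by $\sigma^m$. Conditioning on the $\xi_l$ gives
$$\mathbb E\prod_{l\le m}h(X_l)=\mathbb E\prod_{l\le m}\mathcal U_\sigma h(\xi_l),\qquad m\le\beta.$$
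Write $h=\ell+h_{\ge2}$, where $\ell$ is the linear component, so that $\|\ell\|_2^2=W$. Hypercontractivity (Nelson, 1973) states that $\|\mathcal U_{1/\sqrt{\beta-1}}\,g\|_\beta\le\|g\|_2$. Since $\sigma^2(\beta-1)\le1$, it gives
$$\|\ell\|_\beta\le\sqrt{\beta-1},\qquad\|\mathcal U_\sigma h_{\ge2}\|_\beta\le\sigma^2(\beta-1).$$
By Hölder's inequality, the expectation above is $\sigma^m\mathbb E\prod_{l\le m}\ell(\xi_l)+O_\beta(\sigma^{m+1})$.

The variables $\ell(\xi_l)$ are jointly Gaussian with pairwise covariance $-W/\beta$. By Wick's formula, their product has mean $(m-1)!!\,(-W/\beta)^{m/2}$ for even $m$ and zero for odd $m$. Hence
$$\rho^{-m/2}\,\mathbb E\prod_{l\le m}h(X_l)=\mathbb E(\mathrm i\sqrt W\zeta)^m+O_\beta(\sqrt\rho).$$
Substitute $\mathbb I_A-p=h+u\sqrt\rho$ in $\tau_j$ and expand. Exchangeability and the binomial theorem give the claim. ∎

## Appendix B. A Gaussian Motif Model

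The next lemma realizes the Gaussian moments with a finite motif family.

**Lemma 3** *Let $\beta\ge2$, $0<\rho\le\beta^{-2}$ and $0<\eta<1/8$. There exist $N$, a finite partition $V$ of $\mathbb R^N$, and a motif family $\Delta$ on $V$ of order at most $\beta$, such that:*

*(i) $\vartheta(\Delta)\le1+(1+\eta)/\rho$.*

*(ii) For $1\le j\le\beta$, there is a $\Delta$-additive $f_j$ with $\mathbb Ef_j(Z)=0$ and*
$$|f_j(z)-\rho^{j/2}\tau_j(A_z)|\le5\eta\qquad\text{for all }z\in\{0,1\}^V,$$
*where $A_z$ is the union of the cells $v$ with $z_v=1$.*

**Proof** Set $R=\lceil4/\eta^2\rceil$, $L=\beta^2R/\eta$ and $\varepsilon=\eta/(\beta(L+1))$.

*Cells.* Cut $\mathbb R$ into $2^b$ intervals of equal Gaussian measure. Let $\psi(x)$ be the Gaussian conditional mean on the interval containing $x$. As $b\to\infty$, $\psi(\zeta)\to\zeta$ in $L^2$. Fix $b$ so large that applying $\psi$ to two standard normals of correlation $-\rho$ changes their correlation by at most $\varepsilon/2$.

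Partition $\mathbb R^N$ into the $M=2^{bN}$ product cells. For each cell $v$, apply $\psi$ coordinatewise and normalize to get a unit vector $e_v$. Let $v_l$ be the cell of $X_l$. By the law of large numbers, for large $N$, with probability at least $1-\eta$,
$$|\langle e_{v_l},e_{v_{l'}}\rangle+\rho|\le\varepsilon\qquad\text{for all }l\ne l'.\tag{2}$$

*Motifs.* Draw $RM$ independent copies of $(v_1,\dots,v_\beta)$. Call a copy *bad* if it violates (2) or shares a cell with more than $L$ other copies. Each $v_l$ is uniform on $V$, so a copy meets at most $\beta^2R$ others in expectation. It is therefore bad with probability at most $2\eta$. With probability at least $1/2$, at most a fraction $4\eta$ of the copies are bad.

For fixed $z$ and $j$, the product $\prod_{l\le j}(z_{v_l}-p)$ lies in $[-1,1]$ and has mean $\rho^{j/2}\tau_j(A_z)$. By Hoeffding's inequality, its sample average is within $\eta$ of this mean for all $z$ and $j$, except with probability at most $2\beta\,2^Me^{-2M}$. This is below $1/2$ for large $N$. Fix a sample with both properties.

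By (2), a good copy consists of distinct cells. Let $\Delta$ contain the singletons and all subsets of good copies, and put
$$f_j(z)=\frac1{RM}\sum_{\text{good copies}}\ \prod_{l\le j}(z_{v_l}-p).$$
These functions satisfy (ii).

*Lovász number.* Each cell lies in at most $L+1$ good copies, so the motif graph has maximum degree at most $\beta(L+1)$. Let $E_{vv'}=-\rho-\langle e_v,e_{v'}\rangle$ on edges, and let $E_{vv'}=0$ elsewhere. The absolute row sums of $E$ are at most $\eta$, so $E+\eta\,\mathrm{Id}$ is positive semidefinite. Add the Gram matrix of the $e_v$ and divide by $\rho$. The result has $(1+\eta)/\rho$ on the diagonal and $-1$ on every edge, which proves (i). ∎

## Appendix C. Proofs

We use two observations throughout.

First, A1 implies that $z\mapsto K_i(z)(B)$ is $\Delta_i$-additive for every Borel set $B$. Indeed, the $\Delta_i$-additive functions form a closed linear space containing the constants. The sets $B$ with this property thus form a Dynkin system containing all half-lines.

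Second, for $0<\rho\le1/\vartheta(\Delta)$, there is a centred Gaussian vector $\Gamma^\rho$ on $V$ with unit variances and correlation $-\rho$ on every edge. To obtain its covariance, multiply the matrix defining $\vartheta$ by $\rho$ and raise the diagonal to one.

### Proof of Proposition 1

Take densities with respect to $\sum_zK_i(z)$. They have the form $b_0(y)+\sum_jz_jb_j(y)$, where $\int b_j=0$ for each neighbour $j$. Their minimum over $z$ is $c=b_0-\sum_jb_j^-\ge0$. The density therefore equals
$$c+\sum_j\big(z_jb_j^++(1-z_j)b_j^-\big).$$
Each summand is nonnegative, and its integral does not depend on $z_j$. Add $c$ to one summand and normalize each summand by its integral $w_j$. ∎

### Proof of Theorem 1

(a) The definition of $\Lambda_p$ gives $K_i(\mathbf 1)(B)\le\Lambda\,\mathbb EK_i(Z)(B)$. Averaging over $i$ gives $P^1\le\Lambda P^p$. In particular, $F^1\le\Lambda F^p$ and $1-F^1\le\Lambda(1-F^p)$. These imply the quantile bounds. Integrating the lower quantile bound gives the CVaR bound.

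(b) Let $f$ attain $\Lambda_p(\Delta_i)=\Lambda\ge1/p>1$. By Lemma 1(ii), $0\le f\le\Lambda$. The measure $G'=(\Lambda P-G)/(\Lambda-1)$ is a probability law. Define
$$K_i(z)=\frac{f(z)}\Lambda\,G+\Big(1-\frac{f(z)}\Lambda\Big)G'.\tag{3}$$
This satisfies A1, with $K_i(\mathbf 1)=G$ and $\mathbb EK_i(Z)=P$. For $U$ uniform on $(0,1)$, the laws of $Q_{U/\Lambda}(P)$ and $Q_{1-(1-U)/\Lambda}(P)$ are both at most $\Lambda P$, and they attain the bounds. ∎

### Proof of Theorem 2

*Lower bound.* Take an optimal law in Lemma 1(i), with mass $\theta=1/\Lambda_p(\Delta)\le p$ at $\mathbf 1$. Condition on $z\ne\mathbf 1$. Each bit then has mean $(p-\theta)/(1-\theta)$, and the product on each edge has mean $(p^2-\theta)/(1-\theta)$. The variances and edge covariances are therefore
$$\frac{(p-\theta)(1-p)}{(1-\theta)^2}\qquad\text{and}\qquad-\frac{\theta(1-p)^2}{(1-\theta)^2}.$$
Rescaling the covariance matrix gives $\vartheta-1\le(p-\theta)/(\theta(1-p))$. This rearranges to the stated bound.

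*Upper bound.* If there are no edges, giving every bit the same coin shows that $\Lambda_p\le1/p$. Otherwise $\vartheta\ge2$.

Suppose we have bits of mean $p$ with covariance $-\gamma<0$ on every edge. Choose $\theta\in(0,p)$ such that
$$\theta p^2(1-p)^2=\gamma(p-\theta)^2,$$
and put $q=(p-\theta)/(1-\theta)<p$. Multiply the bits by independent Bernoulli($q/p$) variables. Then, with probability $\theta$, replace the whole vector by $\mathbf 1$. The new means are $p$, and the new edge covariances are
$$(1-\theta)\big[\theta(1-q)^2-(q/p)^2\gamma\big]=0.$$
The resulting law is $\Delta$-independent. Since $(1-p)^2/\gamma=(p-\theta)^2/(\theta p^2)\ge1/\theta-2/p$, Lemma 1(i) gives
$$\Lambda_p(\Delta)\le\frac{(1-p)^2}{\gamma}+\frac2p.\tag{4}$$

Now take the bits $\mathbb I\{\Gamma^\rho_j\le t_p\}$ with $\rho=1/\vartheta\le1/2$. The derivative of the standard bivariate normal distribution function in its correlation is its density (Plackett, 1954). Thus
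$$\gamma=\int_0^\rho\frac{e^{-t_p^2/(1-r)}}{2\pi\sqrt{1-r^2}}\,dr\ \ge\ I(p)^2\int_0^\rho e^{-2t_p^2r}\,dr\ \ge\ \frac{I(p)^2}{\vartheta+2t_p^2}.$$
Here we used $1/(1-r)\le1+2r$ for $0\le r\le1/2$, and $1-e^{-x}\ge x/(1+x)$ for $x\ge0$. Substituting in (4) proves the upper bound.

*Optimality.* The complete graph on $d$ points has $\vartheta=d$. Choose an exchangeable random subset with size in $\{\lfloor pd\rfloor,\lceil pd\rceil\}$ and mean size $pd$. The variance of its size is $dp(1-p)-d(d-1)\gamma\in[0,1/4]$, so $\gamma\sim p(1-p)/d$. By (4), the coefficient $(1-p)/p$ is optimal. Theorem 3 with $\beta=2$ shows that $\kappa_p$ is optimal. ∎

### Proof of Theorem 3

**Upper bound.** Take any sequence $T\to\infty$, admissible families $\Delta$, and $\Delta$-additive functions $f\ge0$ with $\mathbb Ef(Z)=1$. Put $\rho=1/T$ and $w=I(p)^2$. Write
$$f(z)=\sum_{S\in\Delta}c_S\prod_{v\in S}(z_v-p),\qquad a_j=\sum_{|S|=j}c_S,\qquad b_j=a_j\rho^{j/2}.$$
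Note that $b_0=1$.

Fix $u\in\mathbb R$. For large $T$, let $A$ be a half-line of Gaussian measure $p+u\sqrt\rho$. On a motif of size $j$, the vector $\Gamma^\rho$ has the law of $(X_1,\dots,X_j)$ with $N=1$. Lemma 2 gives
$$0\le\mathbb Ef\big((\mathbb I_A(\Gamma^\rho_v))_{v\in V}\big)=\sum_{j=0}^\beta b_j\tau_j(A)=\sum_{j=0}^\beta b_j\big(H_j(u;w)+o(1)\big).\tag{5}$$

The vectors $b$ are bounded. Otherwise, divide (5) by $|b|$ and pass to a subsequence on which $|b|\to\infty$ and $b/|b|$ converges. The limit is a nonzero nonnegative polynomial whose $N(0,w)$ mean is zero, which is impossible.

Let $b^*$ be any limit point of $b$. By (5), the polynomial $g=\sum_jb_j^*H_j(\cdot;w)$ is nonnegative on $\mathbb R$, and its $N(0,w)$ mean is one. Its degree is even, hence at most $2k$. The polynomial $g-b_{2k}^*H_k(\cdot;w)^2$ has degree below $2k$ and is nonnegative at the zeros of $H_k(\cdot;w)$. Gauss quadrature gives $1-b^*_{2k}k!\,w^k\ge0$. Therefore
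$$a_{2k}\le(1+o(1))\frac{T^k}{k!\,w^k},\qquad a_j=O(T^{k-1/2})\quad\text{for }j<2k.$$

Since $f(\mathbf 1)=\sum_ja_j(1-p)^j$, this proves the bound for $\beta=2k$.

If $\beta=2k+1$, the inequality $f(\mathbf 0)=\sum_ja_j(-p)^j\ge0$ gives $a_{2k+1}\le a_{2k}/p+O(T^{k-1/2})$. Hence
$$f(\mathbf 1)\le\frac{(1-p)^{2k}}p\,a_{2k}+O(T^{k-1/2}),$$
as required. The sequence was arbitrary, so the bound holds for the supremum.

**Lower bound for $\beta=2k$.** Fix $w>I(p)^2$ and expand
$$g=H_k(\cdot;w)^2=\sum_{j=0}^{2k}c_jH_j(\cdot;w),\qquad\text{so that }c_{2k}=1\text{ and }c_0=k!\,w^k.$$
Apply Lemma 3 with $\rho=1/(T-3)$ and $\eta=\rho^{k+1}$. The resulting family has $\vartheta\le T-1$. Define
$$f=c_0+\sum_{j=1}^{2k}c_j\rho^{-j/2}f_j,\qquad g_W=\sum_{j=0}^{2k}c_jH_j(\cdot;W).$$
Then $f$ is $\Delta$-additive with mean $c_0$. Let $u$ and $W$ be the quantities associated with $A_z$. Lemmas 2 and 3 give, uniformly in $z$,
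$$f(z)=g_W(u)+O\big(\sqrt\rho\,(1+|u|)^{2k}\big).\tag{6}$$

The polynomials $g_W$, for $0\le W\le1$, are monic of degree $2k$ with uniformly bounded coefficients. Choose $u_0\ge1$, independent of $\rho$, such that $g_W(u)\ge u^{2k}/2$ whenever $|u|\ge u_0$. For small $\rho$, (6) then gives $f(z)\ge0$ whenever $|u|\ge u_0$.

If $|u|<u_0$ and $\rho$ is small, then $W\le I(p+u\sqrt\rho)^2\le w$. By (1),
$$g_W(u)=\mathbb Eg(u+\sqrt{w-W}\,\zeta)\ge0.$$
Thus $f+C\sqrt\rho\ge0$ on the whole cube, for a constant $C$ independent of $\rho$.

At $z=\mathbf 1$ we have $u=(1-p)/\sqrt\rho$, so (6) gives $f(\mathbf 1)\sim(1-p)^{2k}\rho^{-k}$. Consequently,
$$\Lambda_p(\Delta)\ge\frac{f(\mathbf 1)+C\sqrt\rho}{c_0+C\sqrt\rho}=(1+o(1))\frac{(1-p)^{2k}T^k}{k!\,w^k}.$$
Letting $w\downarrow I(p)^2$ after $T\to\infty$ proves the claim.

**Lower bound for $\beta=2k+1$.** Take the family just constructed. Add a vertex $o$ and the motifs $S\cup\{o\}$ for all $S\in\Delta$. Multiplying an optimal function by $z_o/p$ shows that $\Lambda_p$ grows by a factor of at least $1/p$.

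Let $B$ be the matrix attaining the old $\vartheta$, and put $y=(1,\dots,1,-\vartheta)^\top$. The matrix
$$\frac{\vartheta+1}{\vartheta}\,(B\oplus0)+\frac1\vartheta\,yy^\top$$
is positive semidefinite. It has $\vartheta$ on the diagonal and $-1$ on every edge of the new graph. The new Lovász number is therefore at most $\vartheta+1\le T$. ∎

### Proof of Theorem 4

We use the read-$D$ inequality of Gavinsky et al. (2015). Suppose that $n$ indicators are functions of independent variables, and each variable enters at most $D$ of them. Then their average exceeds its mean by $x$ with probability at most $e^{-2nx^2/D}$. The same bound holds for downward deviations. Under A3, this applies with the variables $(Z_j,U_j)$.

Let $x=\epsilon-1/n$, and let $y_l=Q_{l/n}(P^p)$ for $1\le l<n$. By a union bound, with probability at least $1-\delta$, for all $l$,
$$\hat F(y_l)\ge F^p(y_l)-x\ge\frac ln-x,\qquad\hat F(y_l-)\le F^p(y_l-)+x\le\frac ln+x.$$
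Set $y_0=-\infty$ and $y_n=\infty$. If $y_l\le t<y_{l+1}$, then $l/n\le F^p(t)\le(l+1)/n$. Monotonicity of $\hat F$ now gives $|\hat F(t)-F^p(t)|\le\epsilon$. Apply Theorem 1(a). ∎

### Proof of Theorem 5

A function of one block is $\Delta_i$-additive whenever it is $\Delta$-additive, so $\Lambda_p(\Delta_i)\ge\Lambda$. For the reverse inequality, draw one vector from an optimal $\Delta$-independent law, repeat it in every block, and apply Lemma 1(i).

In both populations below, the members of a clique share one outcome, and different cliques are independent. Both satisfy A3, since that outcome can be generated from a uniform variable attached to one member.

In the first population, the outcome has law $P$ regardless of treatment. For the second, fix $G\le\Lambda P$ and let $K$ be the kernel (3) for $\Delta$. Give the outcome the law
$$\frac1m\sum_{l=1}^mK(z^{(l)}),$$
where $z^{(l)}$ is the assignment in block $l$. This population satisfies A1, with trial law $P$ and rollout law $G$.

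By Lemma 1(ii), $K(z)\le\Lambda P$ for all $z$. For $P$-almost every $y$, the density $h(z,y)=\frac{dK(z)}{dP}(y)$ thus lies in $[0,\Lambda]$ and satisfies $\mathbb Eh(Z,y)=1$. Its variance over $Z$ is at most $\Lambda$. The blocks have independent treatments. For the data of one clique, the $\chi^2$ divergence of the second population from the first is therefore
$$\int\operatorname{Var}\Big(\frac1m\sum_{l=1}^mh(Z^{(l)},y)\Big)\,P(dy)\le\frac\Lambda m.$$

Kullback–Leibler divergence is at most $\chi^2$ divergence and adds over the $n/d$ cliques. Its total is at most $ns\Lambda/d^2$. By Pinsker's inequality, the two laws of $(Z,Y)$ are within total variation distance $\sqrt{ns\Lambda/(2d^2)}$. The event $G\in\mathcal C$ has probability at least $1-\delta$ under the second population, so it has the stated probability under the first. ∎
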